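# THE PRICE OF REFITTING WHEN COMBINING ESTIMATES OF CONDITIONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

Estimates of a conditional treatment effect are usually combined after every candidate has been refitted on all $n$ observations. Published risk bounds for arbitrary candidates concern fits on only part of the sample. This article studies the minimax amount by which a refitted convex combination of $J$ arbitrary procedures exceeds the full-sample risk of the best one. Covariates are uniform on $[0,1]^p$, and outcome densities have sub-Gaussian tails and are bounded below on an interval. The baseline regression needs no smoothness. Suppose that a randomized treatment shifts a density that is regular in the outcome, and that the effect is $s$-Hölder. The excess risk is then of exact order $\min\{r_n,(r_n/n)^{1/2}\log J\}$, where $r_n=n^{-2s/(2s+p)}$. Without the shift and regularity assumptions, and for effects that are polynomial on each of $D\le n$ congruent cubes, it is $\min\{D,\sqrt D\log J\}/n$ up to logarithmic factors. In both cases the price of refitting is set by the complexity of the effect alone. An upper bound is also given for observational studies. The weights are shown to exist by a minimax argument.

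## 1. INTRODUCTION

Decisions about whom to treat depend on how a treatment's effect varies with covariates. That effect is often much simpler than the outcome. Earnings, for example, may depend on a worker's history in a way that no available sample can reveal, while the gain from training varies smoothly. Rolling and Yang (2014) showed that the best model for the outcome need not be the best model for the effect. Nie and Wager (2021) and Kennedy (2023) give conditions under which the effect can be estimated at a rate governed by its own complexity.

Rolling, Yang, and Velez (2019) brought this concern to model combination. Their method, TEEM, accepts any procedure that turns data into an estimate of the effect. Its practical version computes weights by data splitting, refits every candidate on the whole sample, and averages the refitted estimates. Their risk bound is proved for a different version of the algorithm.

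A similar gap runs through the literature. The bounds of Yang (2001), Tsybakov (2003), and van der Laan, Polley, and Hubbard (2007) concern fixed candidates or candidates trained on a subsample. For treatment effects, Lan and Syrgkanis (2024) obtain the remainder $(\log J)/n$, plus a product of nuisance errors, when the $J$ candidates are fitted on separate data. Guarantees at the full sample size are available in Gaussian regression for structured candidates. They cover projections (Leung and Barron, 2006), affine estimators (Bellec, 2018; Peng, 2026), and Lipschitz estimators (Bellec and Zhang, 2021). Unstable procedures, such as trees and estimators computed after model selection, fall outside these classes.

Two questions remain. How closely can a refitted combination track the best of $J$ arbitrary procedures? And does the answer depend on the complexity of the effect, or on that of the whole distribution?

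There is reason to fear that it depends on the whole distribution. A candidate may use any feature of the data. To free an observation for validation without changing how the candidate behaves, one seems to need a convincing substitute for the entire observation. This is the problem of sample amplification (Le Cam, 1974; Axelrod et al., 2020, 2024). When the baseline cannot be learned, shuffling in one substitute has an error of order $n^{-1/2}$. For a smooth effect, this is larger than the risk of a good candidate.

This article shows that the complexity of the baseline need not be paid for. We assume uniform covariates and the tail and positivity conditions of Section 2.

1. Consider a randomized experiment in which treatment shifts a regular outcome density by an $s$-Hölder function. The minimax excess risk is of exact order
$$\min\{r_n,\ \sqrt{r_n/n}\,\log J\},\qquad r_n=n^{-2s/(2s+p)}.$$
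For fixed $J$, this is the geometric mean of $1/n$ and the minimax risk for the effect. The order is the same whether the baseline is known to be zero or is an arbitrary bounded measurable function.
2. Suppose instead that the two arms have unrelated outcome distributions and that the effect is piecewise polynomial on $D\le n$ cubes. The excess risk is $\min\{D,\sqrt D\log J\}/n$, up to a factor $(\log n)^6$. The upper bound $(\log n)^6\sqrt D(\log J)/n$ extends to unknown propensity scores, with an added product of nuisance errors.

Several ingredients come from earlier work. Hiding an altered observation at a random position is the shuffling idea of Axelrod et al. (2020, 2024). Polyanskiy and Wu (2016) use continuity of entropy in a related spirit. Redrawing a treatment label is familiar from randomization tests (e.g., Candès et al., 2018). The lower bound uses random binning (Cover, 1975) and the square-root width of a decoding threshold (Polyanskiy, Poor, and Verdú, 2010). The new steps are two arguments that isolate information about the effect from information about nuisance functions that cannot be estimated.

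Section 2 formulates the problem. Section 3 states the general bounds, and Section 4 derives the rates. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. FRAMEWORK

We observe $n\ge4$ independent copies $Z^n=(Z_1,\dots,Z_n)$ of $Z=(U,T,Y)\sim P$. The covariate $U$ is uniform on $[0,1]^p$, and the treatment $T\in\{0,1\}$ has propensity score $e(u)=P(T=1\mid U=u)$. Given $(U,T)=(u,t)$, the outcome $Y$ has Lebesgue density $p_t(y\mid u)$ and mean $f_t(u)$. The target is $\Delta=f_1-f_0$, which is the conditional average treatment effect under unconfoundedness. We write $\|\cdot\|$ for the norm of $L_2([0,1]^p)$.

Fix a constant $\kappa\ge20$.

**Condition 1.** For all $u$ and $t$,
$$\kappa^{-1}\le e(u)\le1-\kappa^{-1},\qquad \int \exp(y^2/\kappa)\,p_t(y\mid u)\,dy\le\kappa,\qquad \inf_{|y|\le1}p_t(y\mid u)\ge\kappa^{-1}.$$

**Condition 2.** For all $u$ and $y$, $p_1(y\mid u)=p_0(y-\Delta(u)\mid u)$. The density $p_0(\cdot\mid u)$ is positive and differentiable, with $|\partial_y\log p_0(y\mid u)|\le\kappa(1+|y|)$.

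Neither condition asks for any regularity in $u$. For a suitable $\kappa$, both hold in the model
$$Y=f_0(U)+T\Delta(U)+\sigma(U)\varepsilon,\qquad \varepsilon\sim N(0,1),$$
when $f_0$, $\Delta$, $\sigma$, and $1/\sigma$ are bounded and measurable. Condition 1 alone also allows different variance functions and error shapes in the two arms. A class $\mathcal P$ is called *randomized* if its members share one known propensity score.

A *procedure* $\psi$ is a bounded, jointly measurable function $\psi(Z^n)(u)$. Its risk is $R_P(\psi)=E_P\|\psi(Z^n)-\Delta\|^2$. We assume no stability and no relation between its behavior at different sample sizes. A *refitted combination* of $\psi_1,\dots,\psi_J$ is
$$\psi_w(Z^n)=\sum_{j=1}^Jw_j(Z^n)\,\psi_j(Z^n),$$
where the weights are measurable, nonnegative, and sum to one. This is the form of the practical TEEM estimator. For $J\ge2$, the *price of refitting* is
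$$\mathcal E_n(\mathcal P,J)=\sup_{\psi_1,\dots,\psi_J}\ \inf_w\ \sup_{P\in\mathcal P}\Big\{R_P(\psi_w)-\min_jR_P(\psi_j)\Big\}.\tag{1}$$
The weighting rule may depend on the procedures and on $\mathcal P$, but not on $P$. Let $\mathcal E_n^*(\mathcal P,J)$ be the same quantity with the infimum taken over all estimators. Then $\mathcal E_n^*\le\mathcal E_n$.

Throughout, $D$ is the $p$th power of a positive integer, and $[0,1]^p$ is divided into $D$ congruent cubes. The operator $\Pi_D$ is the orthogonal projection onto functions that are polynomials of degree at most $d_0$ on each cube, with $d_0$ fixed.

## 3. BOUNDS ON THE PRICE OF REFITTING

### 3.1. Treatments That Shift the Outcome

The first bound depends on the class of effects only through the accuracy with which the effect can be estimated.

**Theorem 1.** *Let $\mathcal P$ be a randomized class satisfying Conditions 1 and 2. Suppose that an estimator $\widetilde\Delta$ based on $\lfloor n/2\rfloor$ observations satisfies*
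$$\sup_{P\in\mathcal P}E_P\int|\widetilde\Delta-\Delta|^{2q}\le r^q\tag{2}$$
*for some $r>0$ and integer $q\ge1$. Then, with $C$ depending only on $\kappa$ and $q$,*
$$\mathcal E_n(\mathcal P,J)\le\min\Big\{r,\ C\sqrt{r/n}\,\log J+Cr^{(q+1)/2}\Big\}.$$

The proof asks how much a new observation would reveal about which candidate is best. It splits that observation into the residual $Y-T\widetilde\Delta(U)$ and the treatment label. Given the residual, the label can be redrawn almost undetectably, so it carries little information. The residual may carry much more, but it affects the estimation of $\Delta$ only through a product with the small error $\widetilde\Delta-\Delta$.

### 3.2. General Outcome Distributions

Without Condition 2, a treated observation cannot be made to resemble a control. The next result uses a different argument and also allows an unknown propensity score.

Let $\hat e,\hat f_0,\hat f_1$ be any estimators based on the first $\lfloor n/2\rfloor$ observations, with $\kappa^{-1}\le\hat e\le1-\kappa^{-1}$ and $|\hat f_t|\le\kappa$. Put
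$$b_n=\sup_{P\in\mathcal P}E_P\int(\hat e-e)^2\big\{(\hat f_0-f_0)^2+(\hat f_1-f_1)^2\big\}.$$
In a randomized class, the choice $\hat e=e$ gives $b_n=0$.

**Theorem 2.** *Let $\mathcal P$ satisfy Condition 1. For every $D$, with $C$ depending only on $\kappa$, $p$, and $d_0$,*
$$\mathcal E_n(\mathcal P,J)\le C\Big\{(\log n)^6\,\frac{\sqrt D\,\log J}{n}+\sup_{P\in\mathcal P}\|\Delta-\Pi_D\Delta\|^2+b_n\Big\}.$$

Here the proof perturbs the observations in one hidden cube in two ways. Each perturbation has a likelihood ratio that involves the unknown outcome density. In a suitable difference of their derivatives, that density cancels exactly and only the local effect remains.

In both theorems, half of the sample is set aside only within the proof. The candidates and the benchmark in (1) use all $n$ observations.

### 3.3. A Lower Bound

Let $\varphi$ be a function on $[0,1]^p$ with $|\varphi|\le1$, and let $\varphi_k$ be its copy translated and dilated to the $k$th cube. Fix any propensity score. Let $\mathcal H(D,a)$ consist of the models
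$$Y=T\Delta_\theta(U)+\varepsilon,\qquad \Delta_\theta=a\sum_{k=1}^D\theta_k\varphi_k,\qquad \theta\in\{-1,1\}^D,$$
with $\varepsilon\sim N(0,1)$ independent of $(U,T)$.

**Theorem 3.** *If $D\ge160$ and $a^2\le\min\{1,D/(16n)\}$, then*
$$\mathcal E_n^*(\mathcal H(D,a),J)\ge\frac{a^2\|\varphi\|^2}{336}\min\Big\{1,\frac{\log J}{\sqrt D}\Big\}.$$

## 4. APPLICATIONS

### 4.1. Smooth Effects in Randomized Experiments

Fix $s,A>0$ and a propensity score satisfying Condition 1. The Hölder ball $H(s,A)$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $A$, and whose derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $A$. Let $\mathcal P_s$ contain all distributions with the given propensity score that satisfy Conditions 1 and 2 and have $\Delta\in H(s,A)$.

**Corollary 1.** *There are $c,C,n_0>0$, depending only on $s,A,p,\kappa$, such that for all $n\ge n_0$ and $J\ge2$,*
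$$c\min\{r_n,\sqrt{r_n/n}\,\log J\}\le\mathcal E_n^*(\mathcal P_s,J)\le\mathcal E_n(\mathcal P_s,J)\le C\min\{r_n,\sqrt{r_n/n}\,\log J\}.$$

Refitted convex combinations therefore attain the optimal order among all estimators. The price is negligible relative to $r_n$ if and only if $\log J=o(n^{p/(4s+2p)})$.

For a Lipschitz effect, one covariate, and fixed $J$, the minimax risk is $n^{-2/3}$ and the price is $n^{-5/6}$. This is polynomially larger than the $n^{-1}$ remainder for fixed candidates. It is polynomially smaller than the $n^{-1/2}$ error of substituting a whole observation.

### 4.2. Subgroup Effects with Unrelated Error Distributions

Let $\mathcal Q_D$ contain all distributions with the given propensity score that satisfy Condition 1 and have $\Delta=\Pi_D\Delta$. The case $d_0=0$ describes effects that are constant within $D$ subgroups.

**Corollary 2.** *For $D\le n$ and $J\ge2$, with $c,C>0$ depending only on $\kappa,p,d_0$,*
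$$\frac cn\min\{D,\sqrt D\log J\}\le\mathcal E_n^*(\mathcal Q_D,J)\le\mathcal E_n(\mathcal Q_D,J)\le\frac Cn\min\{D,(\log n)^6\sqrt D\log J\}.$$

### 4.3. Observational Studies

**Corollary 3.** *Let $\mathcal P$ satisfy Condition 1, with $\Delta\in H(s,A)$ for every $P\in\mathcal P$. Then, with $C$ depending only on $s,A,p,\kappa$,*
$$\mathcal E_n(\mathcal P,J)\le C\Big\{\frac{(\log n)^6\log J}{n}\Big\}^{4s/(4s+p)}+Cb_n.$$

For polynomially many candidates, the first term is $o(r_n)$ for every $s$ and $p$. The price is thus negligible relative to $r_n$ whenever $b_n=o(r_n)$. This is a product-rate condition of the kind used by Kennedy (2023) for a single estimator.

## 5. CONCLUSION

An arbitrary procedure can react to every detail of a distribution that no statistician could learn. Even so, in the randomized classes studied here, the cost of competing with it at the full sample size is governed by the treatment effect alone.

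The results have several limits. The weights come from a minimax theorem and depend on the class $\mathcal P$. We give no efficient algorithm, and we do not claim that the original TEEM weights attain the bounds. The covariate distribution is taken to be uniform. The lower bound concerns worst-case procedures and oracle inequalities with leading constant one. Finally, we do not know whether the exact rate of Corollary 1 survives without Condition 2. For that case we prove only the larger upper bound of Corollary 3.

## APPENDIX: PROOFS

Write $L=\log J$. The symbols $H(\cdot\mid\cdot)$ and $I(\cdot\,;\cdot\mid\cdot)$ denote conditional entropy and conditional mutual information. Constants $C$ may change from line to line.

Condition 1 has two consequences that are used throughout. First, $|f_t|\le\kappa$. Second, $P\ge\eta Q$ with $\eta=4/\kappa^2$. Here $Q$ is the law under which $U$ is uniform, $T$ is a fair coin, and $Y$ is uniform on $[-1,1]$, all independently.

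### A.1. Two Lemmas

Let $P$ be drawn from a finitely supported prior on $\mathcal P$, and let $B=B(P)\in\{1,\dots,J\}$. Expectations now include the prior. Define
$$\delta=E(\Delta\mid Z^n),\qquad \delta_B=E(\Delta\mid Z^n,B),\qquad \Gamma=E\|\delta_B-\delta\|^2.$$

**Lemma 1.** *$\mathcal E_n(\mathcal P,J)$ is at most the supremum of $\Gamma$ over all such priors and maps $B$. Moreover, $\Gamma$ is at most the maximum risk over $\mathcal P$ of any estimator.*

*Proof.* Fix the procedures, and let $B(P)$ minimize $R_P(\psi_j)$. Given a prior, choose $w(Z^n)$ so that $\psi_w$ is the projection of $\delta$ onto the convex hull of the $J$ fits. Taking the minimizing weight vector of least norm makes $w$ measurable. The projection satisfies $\langle\delta-\psi_w,\psi_B-\psi_w\rangle\le0$. The prior mean of the excess risk is therefore
$$
\begin{aligned}
E\{\|\psi_w-\delta_B\|^2-\|\psi_B-\delta_B\|^2\}
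&=E\{2\langle\delta_B-\psi_w,\psi_B-\psi_w\rangle-\|\psi_B-\psi_w\|^2\}\\
&\le E\{2\langle\delta_B-\delta,\psi_B-\psi_w\rangle-\|\psi_B-\psi_w\|^2\}\le\Gamma.
\end{aligned}
$$

We now use the minimax theorem of Fan (1953). It gives $\min_x\sup_yG=\sup_y\min_xG$ when $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $G$ is convex and lower semicontinuous in $x$ and concave in $y$.

All laws of $Z^n$ are dominated by one $\sigma$-finite measure, so the weighting rules form a convex, weak* compact subset of $(L_\infty)^J$. The risk can be written as
$$R_P(\psi_w)=\sup_hE_P\{2\langle h,\psi_w-\Delta\rangle-\|h\|^2\},$$
where $h$ ranges over bounded measurable functions of $(Z^n,u)$. It is thus convex and weak* lower semicontinuous in $w$. The prior mean of the excess risk is linear in the prior, so the minimax theorem gives the first claim.

The second claim follows from $\Gamma\le E\|\Delta-\delta\|^2$. ∎

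**Lemma 2.** *Suppose $W_1,\dots,W_K$ are independent given $(P,V)$. For each $k$, let $(\xi_k,W_k')$ be generated from $(V,W_k)$ by a Markov kernel that does not depend on $P$. Suppose that, given $(P,V)$, the law of $W_k'$ has density $\Lambda_k$ with respect to that of $W_k$, and that $E(\Lambda_k(W_k)-1)^2\le v$. Let $W^{(k)}$ be $W=(W_1,\dots,W_K)$ with $W_k$ replaced by $W_k'$. Then*
$$\frac1K\sum_{k=1}^KI(B;W_k,\xi_k\mid V,W^{(k)})\le3L\sqrt{v/K}.$$

*Proof.* Given $(V,W)$, the pair $(\xi_k,W_k')$ is independent of $B$. The $k$th summand thus equals $H(B\mid V,W^{(k)})-H(B\mid V,W)$.

Let $X=X(B,V,W)$ be minus the logarithm of the posterior probability of the realized $B$ given $(V,W)$. Then $EX=H(B\mid V,W)$. Since cross-entropy dominates entropy,
$$H(B\mid V,W^{(k)})\le EX(B,V,W^{(k)})=E(X\Lambda_k).$$
Given $(P,V)$, the variables $\Lambda_k-1$ are independent and centered. The average in the lemma is therefore at most
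$$E\Big\{X\cdot\frac1K\sum_k(\Lambda_k-1)\Big\}\le(EX^2)^{1/2}\sqrt{v/K}.$$
Finally, $\Pr(X>x)\le J\exp(-x)$, which gives $EX^2\le L^2+2L+2\le9L^2$. ∎

Apply Lemma 2 to $n+1$ observations, with the kernel that replaces an observation by an independent draw from $Q$. We may take $v=1/\eta$, and exchangeability gives
$$I(B;Z_{n+1}\mid Z^n)\le CL/\sqrt n.\tag{A.1}$$

### A.2. Proof of Theorem 1

The bound $r$ follows from Lemma 1, (2), and Jensen's inequality. For the other bound, fix a prior and a map $B$. By Lemma 1 it suffices to bound $\Gamma$.

Let $V$ be the first $\lfloor n/2\rfloor$ observations. Clip $\widetilde\Delta=\widetilde\Delta(V)$ to $[-2\kappa,2\kappa]$, which preserves (2), and put $h=\Delta-\widetilde\Delta$. For an additional observation $Z_{n+1}=(U,T,Y)$, write
$$R=Y-T\widetilde\Delta(U),\qquad \mathcal G=\sigma(Z^n,U),\qquad e=e(U).$$
Given $(P,\mathcal G)$, the residual $R$ has uniformly sub-Gaussian tails.

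**Step 1: Information in the residual and in the label.** By (A.1) and the chain rule,
$$I(B;R\mid\mathcal G)\le CL/\sqrt n.\tag{A.2}$$

Let $\pi_P=\Pr(T=1\mid P,V,U,R)$. By Condition 2, the difference $x=\operatorname{logit}\pi_P-\operatorname{logit}e$ satisfies
$$|x|=\Big|\log\frac{p_0(R-h(U)\mid U)}{p_0(R\mid U)}\Big|\le C|h(U)|(1+|R|).$$
Since $|\pi_P-e|\le|x|/4$ and $\pi_P(1-\pi_P)\ge e(1-e)\exp(-|x|)$, we obtain
$$|\pi_P-e|\le C|h(U)|(1+|R|),\qquad E\frac{(\pi_P-e)^2}{\pi_P(1-\pi_P)}\le CE\|h\|^2\le Cr.\tag{A.3}$$

Apply Lemma 2 to observations $\lfloor n/2\rfloor+1,\dots,n+1$, written in the coordinates $(U,R,T)$. Use the kernel that keeps $(U,R)$ and redraws $T$ from the Bernoulli distribution with mean $e(U)$. The second expression in (A.3) is exactly $E(\Lambda_k-1)^2$. The redrawn label is independent noise given $U$. Exchangeability therefore yields
$$I(B;T\mid\mathcal G,R)\le CL\sqrt{r/n}.\tag{A.4}$$

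**Step 2: Decomposition.** We have $E\{(T-e)R\mid P,\mathcal G\}=e(1-e)h(U)$, and $U$ is independent of $(P,Z^n)$. Put
$$\alpha=E(T-e\mid\mathcal G,R),\qquad \alpha_B=E(T-e\mid\mathcal G,R,B).$$
Because $\widetilde\Delta(U)$ is $\mathcal G$-measurable,
$$e(1-e)(\delta_B-\delta)(U)=G_1+G_2,$$
where
$$G_1=E\{R(\alpha_B-\alpha)\mid\mathcal G,B\},\qquad G_2=E(R\alpha\mid\mathcal G,B)-E(R\alpha\mid\mathcal G).$$
Hence $\Gamma\le C(EG_1^2+EG_2^2)$.

Since $E(R^2\mid\mathcal G,B)\le C$, the Cauchy–Schwarz inequality, Pinsker's inequality, and (A.4) give
$$EG_1^2\le CE(\alpha_B-\alpha)^2\le CL\sqrt{r/n}.$$

**Step 3: The residual term.** Let $g_B$ and $g$ be the conditional densities of $R$ given $(\mathcal G,B)$ and given $\mathcal G$. Set
$$\mathsf H=\int(\sqrt{g_B}-\sqrt g)^2,\qquad \Psi=E(R^2\alpha^2\mid\mathcal G,B)+E(R^2\alpha^2\mid\mathcal G).$$
Factoring $g_B-g$ and applying the Cauchy–Schwarz inequality gives $G_2^2\le2\mathsf H\Psi$.

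We have $\mathsf H\le2$. Squared Hellinger distance is at most relative entropy, so (A.2) gives $E\mathsf H\le CL/\sqrt n$. Since $\alpha=E(\pi_P-e\mid\mathcal G,R)$, Jensen's inequality, (A.3), and (2) give
$$E\Psi^q\le2^qE|R(\pi_P-e)|^{2q}\le Cr^q.$$
Splitting according to whether $\Psi\le\sqrt r$,
$$E(\mathsf H\Psi)\le\sqrt r\,E\mathsf H+2r^{-(q-1)/2}E\Psi^q\le CL\sqrt{r/n}+Cr^{(q+1)/2}.$$
Together with Step 2, this proves the theorem. ∎

### A.3. Proof of Theorem 2

Fix a prior and a map $B$. For a square-integrable function $X$ of $(P,Z^n)$, define
$$\gamma(X)=E\{E(X\mid Z^n,B)-E(X\mid Z^n)\}^2.$$
Then $\sqrt\gamma$ is a seminorm, $\gamma(X)\le EX^2$, and adding a function of $Z^n$ to $X$ does not change $\gamma(X)$.

Let $P_k$ and $Q_k$ be $P$ and $Q$ conditioned on $U$ lying in cube $k$. Then $\omega_k=dQ_k/dP_k$ exists and is at most $1/\eta$.

**Lemma 3.** *For each $k\le D$, let $s_k(z)\in[0,1]$ be a function determined by the first $\lfloor n/2\rfloor$ observations, and put $\mu_k=\int s_k\,dP_k$. Then*
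$$\frac1D\sum_{k=1}^D\gamma(\mu_k)\le C(\log n)^5\,\frac{L\sqrt D}{n}.$$

*Proof.* **Step 1: Reduction to well-filled cubes.** Given $(P,Z^n)$, let $\zeta_k$ be a Bernoulli variable with mean $\mu_k$. It can be generated from an additional observation that falls in cube $k$. The cube containing that observation is uniformly distributed and independent of $(P,Z^n)$. Thus (A.1) implies
$$\frac1D\sum_kI(B;\zeta_k\mid Z^n)\le CL/\sqrt n.\tag{A.5}$$

Put $m=n/D$. By Pinsker's inequality, $D^{-1}\sum_k\gamma(\mu_k)\le CL/\sqrt n=C\sqrt m\,L\sqrt D/n$. This proves the lemma when $m\le C_0\log n$, for any fixed $C_0$. From now on, assume $m>C_0\log n$.

Let $V$ contain the first $\lfloor n/2\rfloor$ observations and the cube memberships of the rest. Let $W_k$ list the $m_k$ remaining observations in cube $k$. Then $(V,W)$ is equivalent to $Z^n$. Given $(P,V)$, the blocks $W_k$ are independent with laws $P_k^{m_k}$. For a large enough $C_0$, Chernoff's bound shows that the $V$-measurable event
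$$\Omega=\{m/4\le m_k\le m\text{ for all }k\}$$
has probability at least $1-1/n$.

**Step 2: Two perturbations.** Set
$$N=\lceil2\log_2n\rceil,\qquad \tau_0=\frac{\eta}{2\sqrt{mN}},$$
and fix $\tau\in[0,\tau_0]$. On $\Omega$, each perturbation independently overwrites observations of $W_k$ with draws from $Q_k$. The first overwrites $z$ with probability $\tau s_k(z)$, and the second with probability $\tau$. Their likelihood ratios are
$$\Lambda_{k1}(\tau)=\prod_{z\in W_k}\big[1+\tau\{\mu_k\omega_k(z)-s_k(z)\}\big],\qquad \Lambda_{k2}(\tau)=\prod_{z\in W_k}\big[1+\tau\{\omega_k(z)-1\}\big].$$
Off $\Omega$, both perturbations do nothing and both ratios equal one.

Define $F_k(\tau)=\Lambda_{k1}(\tau)-\mu_k\Lambda_{k2}(\tau)$. The unknown $\omega_k$ cancels from the derivative:
$$F_k'(0)=1_\Omega\Big\{m_k\mu_k-\sum_{z\in W_k}s_k(z)\Big\}.\tag{A.6}$$

Given $(P,V)$, each ratio is a product of at most $m$ nonnegative factors $1+\tau x_i$. The $x_i$ are independent, centered, and bounded in absolute value by $1/\eta$. Hoeffding's lemma gives, for $j=1,2$,
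$$E\Lambda_{kj}(\tau)^N\le\exp\{mN^2\tau^2/(2\eta^2)\}\le2^N.\tag{A.7}$$
By orthogonality, the coefficient of $\tau^i$ in either ratio has $L_2$ norm at most $(\sqrt m/\eta)^i$. Let $F_{k,N}$ be the Taylor polynomial of $F_k$ of degree $N$. Since $\tau_0\sqrt m/\eta\le1/2$,
$$\big[E\{F_k(\tau)-F_{k,N}(\tau)\}^2\big]^{1/2}\le2^{1-N}.\tag{A.8}$$

**Step 3: Information in the choice of perturbation.** Draw $\xi_k$ uniformly from $\{0,1,2\}$. Leave $W_k$ unchanged if $\xi_k=0$, and otherwise apply perturbation $\xi_k$. This is done independently of $\zeta_k$. The resulting kernel has likelihood ratio $\bar\Lambda_k=(1+\Lambda_{k1}+\Lambda_{k2})/3$, and $E\bar\Lambda_k^2\le4$ by (A.7).

Write $Z^{(k)}=(V,W^{(k)})$ for the perturbed data, and put $I_k=I(B;\xi_k,\zeta_k\mid Z^{(k)})$. By the chain rule,
$$I_k\le I(B;W_k,\xi_k\mid Z^{(k)})+I(B;\zeta_k\mid Z^n).$$
Lemma 2, (A.5), and $D\le n$ therefore give
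$$\frac1D\sum_kI_k\le CL/\sqrt D.\tag{A.9}$$

**Step 4: From information to $\gamma$.** Under the unperturbed law, define
$$f=E\{F_k(\tau)\mid Z^n\},\qquad g=E\{F_k(\tau)\mid Z^n,B\}-f,\qquad \lambda=E(\bar\Lambda_k\mid Z^n,B).$$
Thus $\gamma(F_k(\tau))=Eg^2$. The function $\lambda$ is the density of the law of $(B,Z^{(k)})$ with respect to that of $(B,Z^n)$. Consider
$$\Xi=1\{\xi_k=1\}-\zeta_k1\{\xi_k=2\}-f(Z^{(k)})1\{\xi_k=0\}.$$
For every bounded function $\chi$, a change of measure gives
$$E\{\Xi\,\chi(B,Z^{(k)})\}=\tfrac13E\{(F_k(\tau)-f)\chi(B,Z^n)\}=\tfrac13E\{g\,\chi(B,Z^n)\}.$$
It follows that $E(\Xi\mid Z^{(k)})=0$, and that $E(\Xi\mid B,Z^{(k)})$ is $g/(3\lambda)$ evaluated at $(B,Z^{(k)})$.

Given $Z^{(k)}$, the variable $\Xi$ is a function of $(\xi_k,\zeta_k)$ bounded by $\max(1,|f|)$. Pinsker's inequality then yields
$$I_k\ge E\frac{g^2}{18\lambda\max(1,f^2)}.$$

Let $\mathcal A=\{\lambda\le4,\ E(\bar\Lambda_k\mid Z^n)\le4\}$. Because $|F_k|\le3\bar\Lambda_k$, we have $|f|\le12$ on $\mathcal A$. Hence $E(g^21_{\mathcal A})\le CI_k$.

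By (A.7) and Jensen's inequality, $\Pr(\mathcal A^c)\le2^{1-N}$. Since $N\ge4$, they also give $Eg^4\le C$. Thus $E(g^21_{\mathcal A^c})\le C2^{-N/2}\le C/n$. Combining these bounds with (A.8) and (A.9),
$$\sup_{0\le\tau\le\tau_0}\ \frac1D\sum_k\gamma(F_{k,N}(\tau))\le CL/\sqrt D.\tag{A.10}$$

**Step 5: Differentiation.** Markov's polynomial inequality states that a real polynomial $G$ of degree at most $N$ satisfies
$$|G'(0)|\le2N^2\tau_0^{-1}\sup_{[0,\tau_0]}|G|.$$
Applying linear functionals extends it to polynomials with coefficients in any seminormed space. Use the seminorm $\{D^{-1}\sum_k\gamma(X_k)\}^{1/2}$. Then (A.10) gives
$$\frac1D\sum_k\gamma(F_k'(0))\le CN^5mL/\sqrt D.$$
By (A.6), and because $m_k\ge m/4$ on $\Omega$,
$$\gamma(\mu_k)\le16m^{-2}\gamma(F_k'(0))+\Pr(\Omega^c).$$
Since $1/(m\sqrt D)=\sqrt D/n$, the lemma follows. ∎

We now complete the proof of Theorem 2. Let $Y^c$ be $Y$ clipped at $\pm\sqrt{2\kappa\log n}$, and form the doubly robust score
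$$S=\hat f_1(U)-\hat f_0(U)+\frac{T-\hat e(U)}{\hat e(U)\{1-\hat e(U)\}}\{Y^c-\hat f_T(U)\}.$$
Then $|S|\le C\sqrt{\log n}$. Let $\bar S(u)$ be its mean under $P$ given $U=u$, with the estimators held fixed. Condition 1 bounds the clipping error, and direct calculation gives
$$\bar S-\Delta=(e-\hat e)\Big\{\frac{f_1-\hat f_1}{\hat e}+\frac{f_0-\hat f_0}{1-\hat e}\Big\}+O(1/n)$$
uniformly. Hence
$$E\|\Delta-\Pi_D\bar S\|^2\le\sup_{P\in\mathcal P}\|\Delta-\Pi_D\Delta\|^2+Cb_n+C/n^2.\tag{A.11}$$

Choose an orthonormal basis $\{\sqrt D\phi_{ki}\}$ of the range of $\Pi_D$, with $\phi_{ki}$ supported on cube $k$ and $|\phi_{ki}|\le C$. The number of indices $i$ depends only on $p$ and $d_0$. Then
$$\Pi_D\bar S=\sum_{k,i}c_{ki}\phi_{ki},\qquad c_{ki}=\int S\phi_{ki}\,dP_k.$$
By the triangle inequality and Parseval's identity,
$$\Gamma\le2\sum_i\frac1D\sum_k\gamma(c_{ki})+2E\|\Delta-\Pi_D\bar S\|^2.$$
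For each $i$, apply Lemma 3 with $s_k=1/2+S\phi_{ki}/(C\sqrt{\log n})$, where $C$ is large enough that $s_k\in[0,1]$. The first term is then at most $C(\log n)^6L\sqrt D/n$. Inequality (A.11) and Lemma 1 finish the proof. ∎

### A.4. Proof of Theorem 3

Give $\theta$ the uniform prior, and let $\pi$ be its posterior given $Z^n$. This posterior is a product over cubes.

**Step 1: Two properties of the posterior.** Put $v_k=a^2\sum_iT_i\varphi_k(U_i)^2$, so that $\sum_kv_k\le na^2\le D/16$. With $\ell(x)=\log(1+\exp(-x))$,
$$F:=-\log\pi(\theta)=\sum_k\ell(2v_k+2\sqrt{v_k}\,g_k),$$
where the $g_k$ are independent standard normal variables given the design $(U_i,T_i)_{i\le n}$.

Since $\ell$ is 1-Lipschitz, the conditional variance of $F$ is at most $4\sum_kv_k\le D/4$. Its conditional mean is $\sum_kG(v_k)$, where $G(v)=E\ell(2v+2\sqrt v\,g_1)$. Gaussian integration by parts gives $|G'|=|E(2\ell'+2\ell'')|\le2$. Changing one design point thus changes the conditional mean by at most $4a^2$. By the Efron–Stein inequality, the variance of that mean is at most $8na^4\le D/2$. Therefore
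$$\operatorname{Var}F\le D,\qquad \Pr(|F-EF|>10\sqrt D)\le0.01.\tag{A.12}$$

Let $\mathcal N(\theta)$ be the Hamming ball of radius $D/4$ about $\theta$. Given the design, a draw from $\pi$ disagrees with $\theta$ independently across coordinates. In coordinate $k$ it does so with probability at least the Bayes error $\Phi(-\sqrt{v_k})\ge(1-\sqrt{v_k})/2$. These probabilities average at least $3/8$, so Hoeffding's inequality gives
$$E\pi(\mathcal N(\theta))\le\exp(-D/32)\le\exp(-5).\tag{A.13}$$

**Step 2: Construction of the procedures.** Let $\beta_1,\beta_2,\dots$ be independent, uniformly random maps from $\{-1,1\}^D$ to $\{1,\dots,J\}$. Let $\rho_\nu$ be the Bayes risk for $\theta$, under squared Euclidean loss divided by $D$, when one observes $Z^n$, the maps, and the labels $\beta_1(\theta),\dots,\beta_\nu(\theta)$.

Condition on the maps and on the first $\nu$ labels. This defines a prior on $\mathcal H(D,a)$. For that prior, let
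$$\psi_j=E\{\Delta_\theta\mid Z^n,\ \beta_{\nu+1}(\theta)=j\},$$
with $\psi_j=0$ if label $j$ has probability zero. The worst-case excess risk of any estimator is at least its prior mean risk minus the prior mean risk of $\psi_{\beta_{\nu+1}(\theta)}$. Averaging over the conditioning gives, for every $\nu\ge0$,
$$\mathcal E_n^*(\mathcal H(D,a),J)\ge a^2\|\varphi\|^2(\rho_\nu-\rho_{\nu+1}).\tag{A.14}$$

**Step 3: The Bayes risk falls within a short range of $\nu$.** Put $M=J^\nu$. Let $\Sigma$ be the $\pi$-mass of the set of points that share their first $\nu$ labels with $\theta$. Draw $\theta'$ from $\pi$ conditioned on that set. Then $\rho_\nu$ is $2/D$ times the expected Hamming distance between $\theta$ and $\theta'$.

Each point other than $\theta$ shares its labels with probability $1/M$. Hence
$$\Pr(\theta'\ne\theta)\le E\min\{1,\exp(F)/M\}.$$
If $\nu L\ge EF+20\sqrt D$, then (A.12) gives $\rho_\nu\le2\{0.01+\exp(-10)\}<1/8$.

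Suppose instead that $\nu L\le EF-20\sqrt D$. There are $M$ possible label vectors, so $\Pr\{\Sigma<1/(10M)\}\le0.1$. By (A.12), $\Pr\{\pi(\theta)>1/(100M)\}\le0.01$. Outside these two events, $\theta'=\theta$ has conditional probability at most $0.1$. The other points of $\mathcal N(\theta)$ that share the labels of $\theta$ have expected $\pi$-mass at most $E\pi(\mathcal N(\theta))/M$. By (A.13),
$$\Pr\{\theta'\in\mathcal N(\theta)\}\le0.1+0.01+0.1+10\exp(-5)<1/2.$$
Thus $\rho_\nu\ge1/4$. Inequality (A.13) also gives $\rho_0\ge1/4$ directly.

The sequence $\rho_\nu$ therefore falls by at least $1/8$ between
$$\nu=\max\{0,\lfloor(EF-20\sqrt D)/L\rfloor\}\quad\text{and}\quad \nu=\lceil(EF+20\sqrt D)/L\rceil.$$
This range contains at most $2+40\sqrt D/L$ steps. One step has size at least $\min\{1,L/\sqrt D\}/336$, and (A.14) completes the proof. ∎

### A.5. Proofs of the Corollaries

Let $K_D$ be the kernel of $\Pi_D$. It is bounded by $CD$ and vanishes unless its arguments lie in the same cube. In a randomized class, with $n_1=\lfloor n/2\rfloor$, define
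$$\widetilde\Delta(u)=\frac1{n_1}\sum_{i\le n_1}K_D(u,U_i)\frac{\{T_i-e(U_i)\}Y_i}{e(U_i)\{1-e(U_i)\}}.$$
Its mean is $\Pi_D\Delta(u)$. For $D\le Cn$, Rosenthal's inequality gives
$$E|\widetilde\Delta(u)-\Pi_D\Delta(u)|^{2q}\le C\{(D/n)^q+(D/n)^{2q-1}\}\le C(D/n)^q.\tag{A.15}$$
The operator $\Pi_D$ is bounded in the supremum norm and reproduces polynomials. For $d_0=\lceil s\rceil-1$ and $\Delta\in H(s,A)$, Taylor's theorem therefore gives
$$\sup_u|\Delta(u)-\Pi_D\Delta(u)|\le CD^{-s/p}.\tag{A.16}$$
Also, when $a\le1$ and the propensity score satisfies Condition 1, every member of $\mathcal H(D,a)$ satisfies Conditions 1 and 2, because $\kappa\ge20$.

*Proof of Corollary 1.* Take $D=\lceil n^{1/(2s+p)}\rceil^p$ and $q=\lceil(2s+p)/(2s)\rceil$. By (A.15) and (A.16), condition (2) holds with $r=Cr_n$. Since $r_n^q\le1/n$, Theorem 1 gives the upper bound.

For the lower bound, take a nonzero smooth $\varphi$ supported in the interior of the unit cube, and put $a=c_1D^{-s/p}$. For small $c_1$, we have $\mathcal H(D,a)\subset\mathcal P_s$ and $a^2\le\min\{1,D/(16n)\}$. Theorem 3 applies for large $n$, with $a^2\asymp r_n$ and $a^2/\sqrt D\asymp\sqrt{r_n/n}$. ∎

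*Proof of Corollary 2.* The upper bound $CD/n$ follows from Lemma 1 and (A.15) with $q=1$. The other upper bound is Theorem 2 with $b_n=0$.

For $D\ge160$, apply Theorem 3 with $\varphi=1$ and $a^2=D/(16n)$. For $D<160$, use the two Gaussian models with constant effects $\pm a$, where $a^2=1/(16n)$, and include the two constant procedures $\pm a$ among the candidates. The best candidate has zero risk. Every estimator has average risk at least $a^2\Phi(-1/4)$, by reduction to testing the sign. ∎

*Proof of Corollary 3.* Put $x=(\log n)^6L/n$. If $x\le1$, apply Theorem 2 and (A.16) with $D=\lceil x^{-2/(4s+p)}\rceil^p$. If $x>1$, the claim follows from Lemma 1 and $|\Delta|\le A$. ∎
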